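# Heavy-Tailed Mean Estimation in General Norms With Optimal Memory: A Sketch-and-Exchange Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Median-of-means estimators recover the mean of a heavy-tailed vector in $\mathbb R^d$ at the sub-Gaussian rate, in any norm. To fail with probability at most $e^{-k}$, however, they store about $k$ vectors, whereas the empirical mean stores one. We determine whether this cost is necessary. For the worst norm it is: the memory complexity of the sub-Gaussian rate is $\tilde\Theta(d\min\{k,d\})$, and a constant number of extra passes does not help. For other norms we propose a one-pass algorithm that stores two vectors and $O(k)$ linear sketches, and needs no knowledge of the distribution. We complement it with lower bounds based on a transportation inequality for hidden Gaussian shifts. The memory complexity is $\tilde\Theta(d+\frac ds\min\{k,s\}^2)$ for the norm that governs $s$-sparse estimation, and $\tilde\Theta(d+\min\{k,d\}^2)$ for every $\ell_p$ norm with $1\le p\le2$. For the spectral norm of $d_1\times d_1$ matrices it is $\tilde\Theta(d_1^3)$ once $k\ge d_1$.

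## 1 Introduction

**Background.** The empirical mean is accurate with high confidence on Gaussian data, but not on data that only have a finite covariance. Lugosi and Mendelson (2019a) showed that a median-of-means estimator restores the Gaussian guarantee in the Euclidean norm. Efficient versions followed (Hopkins, 2020; Cherapanamjeri et al., 2019; Depersin and Lecué, 2022a).

Many learning problems call for other norms. Sparse estimation is governed by the largest few coordinates of the error, and matrix estimation by its spectral norm. Lugosi and Mendelson (2019b) and Depersin and Lecué (2022b) extended the statistical theory to arbitrary norms, and Aden-Ali et al. (2026) studied minimax rates in $\ell_p$. At confidence $1-e^{-k}$, the median-of-means estimators in this line of work compare at least order $k$ block means, so they hold at least order $dk$ numbers.

**Challenges.** On the algorithmic side, Tsai et al. (2022) identified this storage as an obstacle to streaming estimation. They showed that clipped SGD works with $O(d)$ numbers, at a statistical price. Das et al. (2024) and Liu (2026) reduced the price, but the confidence term in their squared error scales with $\sqrt{\operatorname{Tr}(\Sigma)\|\Sigma\|}$ rather than $\|\Sigma\|$, where $\Sigma$ is the covariance. These analyses also rely on Euclidean geometry. A general norm offers no smooth potential with which to decide, on arrival, whether a block is safe to use.

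On the side of lower bounds, memory and communication tradeoffs are known for Gaussian means (Braverman et al., 2016; Wu et al., 2026), correlations (Dagan and Shamir, 2018), tensor PCA (Dudeja and Hsu, 2024) and planted structures (Garg et al., 2026). Closest to our question, Pensia et al. (2027) prove super-linear bounds for non-Gaussian component analysis and outlier-robust mean estimation. These results concern a constant failure probability or the expected error. In our problem the empirical mean already solves that case, so the whole difficulty lies in events of probability $e^{-k}$.

This leaves a basic question: *for a given norm, how much memory does the sub-Gaussian rate need, and is storing all the block means ever necessary?*

**Our Contributions.** We answer the second part of the question in full, and the first for several standard families of norms.

- We propose SwapMean, a one-pass algorithm that attains the sub-Gaussian rate in any norm with $O(d+km)$ numbers. Here $m$ is the size of a linear sketch of the norm with failure probability $e^{-O(k)}$.
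- We prove a memory lower bound for any norm that has a well-spread family of extremal directions. It holds for randomized, multi-pass algorithms with unlimited computation.
- We show that the worst-case memory complexity over norms is $\tilde\Theta(d\min\{k,d\})$. The bounds also match at every confidence level for the sparse norms and for $\ell_p$ with $p\le2$, and at high confidence for the spectral norm (Table 1).
- We deduce that estimating an $s$-sparse heavy-tailed mean at the Gaussian rate takes $\tilde\Theta(sd)$ bits when $k\ge s\ge\operatorname{polylog}(d)$. On Gaussian data, $d$ numbers suffice.

## 2 Preliminaries

### 2.1 Notations and assumptions

**Problem formulation.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, with dual unit ball $\mathcal B^\circ$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_p$ for the $\ell_p$ norm. The *top-$s$ norm* $\|x\|_{(s)}$ is the Euclidean norm of the $s$ largest coordinates of $x$ in absolute value. We assume $|x|_\infty\le\|x\|\le|x|_1$. This holds in all our examples, and for any norm in an Auerbach basis. The letter $C$ denotes absolute constants.

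We observe i.i.d. samples $X_1,\dots,X_n$ from a distribution $P$ with mean $\mu$ and finite covariance. For an integer $k\ge1$, the *sub-Gaussian rate* is

$$r(P)=\rho_n+\sigma\sqrt{\frac kn},\qquad \rho_n=\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i-\mu\Big\|,\qquad \sigma^2=\sup_{\varphi\in\mathcal B^\circ}\operatorname{Var}\langle\varphi,X_1\rangle .$$

Up to constants, this is the error of the empirical mean on Gaussian data at confidence $1-e^{-k}$. Without memory limits it is attainable for every $P$ (Depersin and Lecué, 2022b, sharpening Lugosi and Mendelson, 2019b).

**Definition 2.1 (Streaming estimator).** An $R$-pass, $S$-bit estimator reads the stream $R$ times in order and keeps one of $2^S$ states between samples. Each transition is an arbitrary measurable function of the time, the state, the current sample and a free read-only random string. The output $\hat\mu$ is a function of the final state and that string.

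Counting bits requires fixing a scale.

**Definition 2.2 (Memory complexity).** Call $P$ *normalized* if $\|\mu\|\le1$ and $1\le\sigma\le2$. For $L\ge1$, an estimator is *$L$-sub-Gaussian* if $\Pr(\|\hat\mu-\mu\|>L\,r(P))\le e^{-k}$ for every normalized $P$. The *memory complexity* is the least $S$ for which a one-pass $L$-sub-Gaussian estimator exists.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $L$ and $\log(nd)$. We describe algorithms by the numbers they store. For normalized distributions, $O(\log(nd))$ bits per number suffice (Appendix A.3).

### 2.2 Median-of-means

Median-of-means averages the samples within $\Theta(k)$ blocks. It then finds a point that agrees with the median of the block means in every dual direction. For very large $k$, classical merge-and-reduce summaries (Munro and Paterson, 1980; Chazelle and Matoušek, 1996) limit its storage.

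**Proposition 2.3.** Suppose $\mathcal T\subset\mathcal B^\circ$ has at most $e^\tau$ elements, $\tau\ge1$, and $\|x\|\le2\max_{\varphi\in\mathcal T}|\langle\varphi,x\rangle|$ for all $x$. If $k\ge\tau$ and $n\ge64k$, then a one-pass algorithm storing $O(d\tau\log^4(2k))$ numbers has error at most $C\sigma\sqrt{k/n}$ with probability at least $1-e^{-k}$.

Standard nets give $\tau=O(d)$ for every norm, $\tau=O(s\log(ed/s))$ for the top-$s$ norm, and $\tau=O(d_1+d_2)$ for the spectral norm on $d_1\times d_2$ matrices.

**Why the blocks are hard to discard.** Let $u$ be an unknown unit vector. Suppose the samples follow $\mathcal N(u,I)$, except that one in every $g$ follows $\mathcal N((1-g)u,I)$. Their average then looks like pure noise. A distribution of bounded variance can produce such outliers at rate $1/g^2$. Seeing them at rate $1/g$ over $gk/\log g$ samples has probability $e^{-O(k)}$, so a high-confidence estimator must be prepared for it. In high dimension, each outlier looks ordinary until it is compared with many other samples. Our lower bound makes this precise.

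### 2.3 Linear sketches

**Definition 2.4.** A *$(\kappa,\eta)$-sketch of size $m$* is a random pair $(A,\psi)$. Here $A$ is an $m\times d$ integer matrix with entries of size $d^{O(1)}$, and $\psi:\mathbb R^m\to[0,\infty)$ is a decoder. For each fixed $x$, we require $\|x\|\le\psi(Ax)\le\kappa\|x\|$ with probability at least $1-\eta$.

The identity is a sketch of size $d$ for every norm. The following sketches come from known constructions (Indyk, 2006; Andoni et al., 2011; Clarkson and Woodruff, 2009). See Błasiok et al. (2017) for general symmetric norms.

**Lemma 2.5.** For an absolute constant $\kappa$ and all $\eta\le1/2$, there are $(\kappa,\eta)$-sketches of size

1. $O(\log\frac1\eta)$ for $\ell_p$, $1\le p\le2$;
2. $O(\frac ds\log^2d\,\log\frac1\eta)$ for the top-$s$ norm;
3. $O(d_2(d_2+\log\frac1\eta))$ for the spectral norm on $d_1\times d_2$ matrices.

Sketching alone does not solve the problem. The sketches can reveal which blocks should have been averaged, but by then the blocks themselves are gone.

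## 3 Sketch-and-exchange mean estimation

### 3.1 Algorithm description

For a finite multiset $Y=\{y_i\}$ of sketches, define the score

$$f(Y)=\max\Big\{\psi\Big(\sum_i\epsilon_iy_i\Big):\ \epsilon_i\in\{-1,0,1\},\ \sum_i\epsilon_i=0\Big\}.$$

A small score means that all large subsets have similar averages. This is the resilience property of Steinhardt et al. (2018). Diakonikolas et al. (2020) obtained Euclidean sub-Gaussian rates from the related notion of a stable subset. We must build such a subset through irrevocable decisions.

A fixed cap on the score is not enough, because a few bad blocks could use up all the slack. SwapMean instead starts with a *reserve* of sketches from an initial part of the stream. It admits a new block only if exchanging one reserve group for that block does not raise the score. Using samples as stand-ins for the future resembles random playout (Rakhlin et al., 2012) and sample-based prophet inequalities (Azar et al., 2014). All unions below are multiset unions.

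> **Algorithm 1: SwapMean**
>
> **Input:** $n$, $k$ and a sketch $(A,\psi)$. Set $K=300k$ and block length $b=\lfloor n/(41K)\rfloor$.
>
> 1. Read $40K$ blocks. Store the sketches of their means in groups $V_1,\dots,V_K$ of 40 each.
> 2. Choose $H\subset[K]$ of size $0.9K$ that minimizes $f(\bigcup_{t\in H}V_t)$.
> 3. Initialize $I=\emptyset$ and $z=0$.
> 4. For $t=1,\dots,K$:
>    - Compute the next block mean $Z_t$ and its sketch $y_t=AZ_t$.
>    - Let $Y_t=\{y_i:i\in I\}\cup\bigcup_{j\in H,\,j>t}V_j$.
>    - If $t\in H$ and $f(Y_t\cup\{y_t\})\le f(Y_t\cup V_t)$, add $t$ to $I$ and $Z_t$ to $z$.
> 5. Output $\hat\mu=z/|I|$, or $0$ if $I$ is empty.

### 3.2 Theoretical analysis

**Accuracy guarantee.** Our first result needs only a finite covariance.

**Theorem 3.1.** Let $n\ge41K$ and run SwapMean with a $(\kappa,e^{-50K})$-sketch of size $m$. It makes one pass, stores $O(d+km)$ numbers, and satisfies

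$$\Pr\big(\|\hat\mu-\mu\|>C\kappa\,r(P)\big)\le e^{-k}.$$

**Proof sketch of Theorem 3.1.**

1. Concentration in Hamming distance shows that most groups are jointly resilient. Hence the initial score is $O(\kappa K r(P))$, and the score never increases.
2. Each comparison depends on both past blocks and future reserve groups, so the decisions do not form a martingale. We insert a population median between the two sides. One side is then controlled forward in time and the other backward.
3. It follows that at least $K/5$ blocks are admitted. They are resilient and overlap the good groups, so their average is accurate.

The full proof is in Appendix A.1. The algorithm calls the decoder $2^{O(k)}$ times, which is polynomial in the inverse failure probability.

**Memory lower bound.** We next ask for many nearly orthogonal directions on which the norm is as large as possible.

**Assumption 3.2 (Spread directions).** There are a linear map $J:\mathbb R^{d'}\to\mathbb R^d$, a finitely supported distribution $\pi$ on the Euclidean unit sphere of $\mathbb R^{d'}$, and numbers $h,D>0$ and $w\ge1$ such that:

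1. $\|Jx\|\le|x|$ for all $x$, with equality on the support of $\pi$;
2. $\mathbb E\|JG\|\le w\sqrt k$ for $G\sim\mathcal N(0,I_{d'})$;
3. $\log\mathbb E\exp(h\langle u,u'\rangle^2)\le h/D$ for independent $u,u'\sim\pi$.

Informally, $h$ is the number of samples needed to notice $u$, and $D$ is the dimension over which $u$ is spread.

**Theorem 3.3.** There is an absolute constant $C$ with the following property. Suppose Assumption 3.2 holds, $C(Lw)^9\le h\le\min\{k,D\}$, and $n\ge C(Lw)^2k$. Then every $R$-pass, $S$-bit, $L$-sub-Gaussian estimator satisfies

$$RS\ge\frac{hD}{C(Lw)^{17}}.$$

The proof, in Appendix A.2, studies the divergence from the memory transcript under pure noise to the transcript under the stream of Section 2.2. High confidence forces this divergence to be $\Omega(k)$, while small memory keeps it below that. Its expectation is taken under pure noise, so we never have to track what the algorithm has learned about $u$.

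**Corollary 3.4.** Let $L$ be at least a sufficiently large absolute constant, and let $n\ge CL^2k\log(2d)$. Then the memory complexity is as shown in Table 1. With $R$ passes, the same lower bounds hold for $RS$.

*Table 1: Memory complexity of the sub-Gaussian rate at confidence $1-e^{-k}$. For matrices, $d_1\ge d_2$ and $d=d_1d_2$.*

| Norm | Range | Memory in bits |
|---|---|---|
| Worst norm on $\mathbb R^d$ | all $k$ | $\tilde\Theta(d\min\{k,d\})$ |
| Top-$s$ | all $k,s$ | $\tilde\Theta(d+\frac ds\min\{k,s\}^2)$ |
| $\ell_p$, $1\le p\le2$ | all $k$ | $\tilde\Theta(d+\min\{k,d\}^2)$ |
| Spectral | $k\ge d_2$ | $\tilde\Theta(d+d_2\min\{k,d_1\}^2)$ |
| Spectral | $k<d_2$ | between $\tilde\Omega(d+d_2k^2)$ and $\tilde O(d+d_2^2k)$ |

The lower bound persists when the answer itself has a short description.

**Corollary 3.5.** Let $L,n$ be as in Corollary 3.4, and let $C(L\sqrt{\log(2d)})^9\le s\le\min\{k,d\}$. Consider distributions with an $s$-sparse mean, $|\mu|\le1$ and covariance at most $3I$. In one pass, $\tilde\Theta(sd)$ bits are necessary and sufficient to guarantee

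$$|\hat\mu-\mu|\le L\sqrt{\frac{s\log(ed/s)+k}{n}}$$

with probability at least $1-e^{-k}$.

## 4 Conclusion

We showed that the storage of median-of-means is unavoidable for some norms, including those of sparse estimation, and that a linear sketch of the norm reduces it. Three questions remain. Our bounds for the spectral norm do not match in general when $k<d_2$. We have not determined the complexity of $\ell_p$ for $2<p<\infty$. Finally, we do not know whether the same memory is attainable in time polynomial in $k$.

## A Proof of results in Section 3

Let $\gamma$ denote the standard Gaussian measure in the relevant dimension. We use the following facts.

**(F1)** Symmetrization and contraction (Ledoux and Talagrand, 1991). For independent centered vectors $W_i$,

$$\mathbb E\sup_{\varphi\in\mathcal B^\circ}\sum_i|\langle\varphi,W_i\rangle|\le\sup_{\varphi\in\mathcal B^\circ}\sum_i\mathbb E|\langle\varphi,W_i\rangle|+4\,\mathbb E\Big\|\sum_iW_i\Big\|.$$

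**(F2)** (Talagrand, 1995). In a product of $K$ probability spaces, the probability of being at Hamming distance at least $t$ from an event $E$ is at most $e^{-t^2/K}/\Pr(E)$.

**(F3)** (Talagrand, 1996). The quadratic Wasserstein distance satisfies $\mathcal W_2(\nu,\gamma)\le\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$.

**(F4)** (Guo et al., 2005). Let $\theta$ be bounded and $X_t=\sqrt t\,\theta+G$, with $G\sim\gamma$ independent. The mutual information between $\theta$ and $X_t$ has derivative $\frac12\mathbb E|\theta-\mathbb E[\theta\mid X_t]|^2$ in $t$, and this derivative is nonincreasing.

**(F5)** If $\zeta$ is a Rademacher sum of variance $v$ and $0\le hv\le1/4$, then $\mathbb Ee^{h\zeta^2}\le(1-2hv)^{-1/2}\le1+2hv$. The first inequality follows by writing $e^{h\zeta^2}=\mathbb E_Ge^{\sqrt{2h}\,\zeta G}$ for a scalar Gaussian $G$.

### A.1 Proof of Theorem 3.1

The selection step uses only that $f$ is monotone under inclusion.

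**Lemma A.1 (Exchange lemma).** Let $f$ be any monotone function on finite multisets, and let the $41K$ sketches be i.i.d. Then the final set $I$ satisfies

$$f(\{y_i:i\in I\})\le f\Big(\bigcup_{t\in H}V_t\Big).\tag{1}$$

Moreover, $|I|\ge K/5$ with probability at least $1-e^{-K/50}-2^{-K}$.

*Proof.* Consider the score of the admitted sketches together with the remaining reserve. At a round $t\in H$, it changes from $f(Y_t\cup V_t)$ to $f(Y_t\cup\{y_t\})$ or to $f(Y_t)$. The admission rule and monotonicity show that it does not increase. At other rounds it is unchanged. This proves (1).

For a multiset $Y$, let $\operatorname{med}(Y)$ be the smallest median of $f(Y\cup\{y\})$, where $y$ is a fresh sketch. Thus

$$\Pr\big(f(Y\cup\{y\})\le\operatorname{med}(Y)\big)\ge\tfrac12,\qquad\Pr\big(f(Y\cup\{y\})<\operatorname{med}(Y)\big)\le\tfrac12 .$$

*Forward in time.* Call round $t$ *light* if $f(Y_t\cup\{y_t\})\le\operatorname{med}(Y_t)$. The reserve and $y_1,\dots,y_{t-1}$ determine $Y_t$, so each round is light with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $0.4K$ rounds are light, except with probability $e^{-K/50}$.

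*Backward in time.* Fix deterministic sets $I_0,H_0\subset[K]$ and put

$$Y_t^0=\{y_i:i\in I_0,\ i<t\}\cup\bigcup_{j\in H_0,\,j>t}V_j .$$

Call $t$ *weak* for $(I_0,H_0)$ if $f(Y_t^0\cup V_t)<\operatorname{med}(Y_t^0)$. Condition on $y_1,\dots,y_K$ and reveal the groups in the order $V_K,\dots,V_1$. Then $Y_t^0$ is known before $V_t$ is revealed.

If $t$ is weak, monotonicity gives $f(Y_t^0\cup\{y\})<\operatorname{med}(Y_t^0)$ for all 40 elements $y$ of $V_t$. This has conditional probability at most $2^{-40}$. Hence any specified $K/10$ rounds are all weak with probability at most $2^{-4K}$.

There are at most $2^{3K}$ choices of these rounds and of $(I_0,H_0)$. So, except with probability $2^{-K}$, every pair has fewer than $K/10$ weak rounds. This includes the realized pair $(I,H)$, for which $Y_t^0=Y_t$.

A round in $H$ that is light and not weak passes the admission test. There are at least $0.4K-0.1K-0.1K$ such rounds. ∎

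**Step I: most groups are resilient.** For a family $\mathcal Z$ of block means, define the monotone function

$$F(\mathcal Z)=\sup_{\varphi\in\mathcal B^\circ}\sum_{Z\in\mathcal Z}|\langle\varphi,Z-\mu\rangle|=\max_{\epsilon\in[-1,1]^{\mathcal Z}}\Big\|\sum_{Z\in\mathcal Z}\epsilon_Z(Z-\mu)\Big\|.$$

Let $\Gamma$ be twice the expectation of $F$ on all $41K$ blocks. The algorithm uses $n'=41Kb\ge n/2$ samples, and $n'\rho_{n'}\le n\rho_n$ by Jensen's inequality. Hence (F1) gives

$$\Gamma\le82K\big(\sigma/\sqrt b+8\rho_n\big)\le CK\,r(P).$$

View the data as $K$ independent coordinates, where coordinate $t$ consists of $Z_t$ and the 40 blocks behind $V_t$. By Markov's inequality, the event $F\le\Gamma$ has probability at least $1/2$. By (F2), except with probability $2e^{-K/100}$, the data agree with some point of this event on a set $H^*$ of $0.9K$ coordinates. By monotonicity,

$$F(\text{all blocks with index in }H^*)\le\Gamma.\tag{2}$$

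**Step II: the sketch is accurate.** There are at most $3^{41K}$ combinations of block means with coefficients in $\{-1,0,1\}$, and they are independent of $(A,\psi)$. The sketch is accurate on all of them, except with probability $3^{41K}e^{-50K}\le e^{-K}$.

Subtracting $\mu$ from every block does not change a combination whose coefficients sum to zero. So (2) and the choice of $H$ give

$$f\Big(\bigcup_{t\in H}V_t\Big)\le f\Big(\bigcup_{t\in H^*}V_t\Big)\le\kappa\Gamma.$$

Together with (1), this yields

$$\Big\|\sum_{i\in I}\epsilon_iZ_i\Big\|\le\kappa\Gamma\qquad\text{whenever }\epsilon_i\in\{-1,0,1\},\ \sum_i\epsilon_i=0.\tag{3}$$

**Step III: the error.** Given $(A,\psi)$, the sketches are i.i.d., so Lemma A.1 applies. On its event, $I'=I\cap H^*$ has at least $K/10$ elements. Write $\bar Z_U$ for the average of $Z_i$ over $i\in U$. By (2), $\|\bar Z_{I'}-\mu\|\le10\Gamma/K$.

By (3), every $U\subset I$ with $|U|=|I'|$ satisfies $\|\bar Z_U-\bar Z_{I'}\|\le10\kappa\Gamma/K$. The output $\bar Z_I$ is the average of all these $\bar Z_U$. Therefore

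$$\|\hat\mu-\mu\|\le10(1+\kappa)\Gamma/K\le C\kappa\,r(P).$$

The total failure probability is at most $5e^{-K/100}=5e^{-3k}\le e^{-k}$. The algorithm stores $z$, the current block sum, at most $41K$ sketches, and the sets $H,I$. ∎

### A.2 Proof of Theorem 3.3

The main tool says that a well-hidden shift cannot, on average, make any large set much less likely. Its proof combines convexity with an optimal coupling, as in the HWI inequality (Otto and Villani, 2000) and in Polyanskiy and Wu (2016). We use it to bound a variant of lautum information (Palomar and Verdú, 2008).

**Lemma A.2.** Let $(u,\theta)$ be finitely supported, with $\theta$ in a Euclidean space. Let $X=\theta+G$ with $G\sim\gamma$ independent, and let $P_u$ be the law of $X$ given $u$. Put $\chi=\log\mathbb Ee^{2\langle\theta,\theta'\rangle}$, where $\theta'$ is an independent copy of $\theta$. Then every measurable $\Omega$ with $\gamma(\Omega)>0$ satisfies

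$$\mathbb E_u\log\frac{\gamma(\Omega)}{P_u(\Omega)}\le\chi+2\sqrt{\chi\log\frac1{\gamma(\Omega)}}.$$

*Proof.* The density of $P_u$ with respect to $\gamma$ is

$$\Lambda_u(x)=\mathbb E\big[e^{\langle\theta,x\rangle-|\theta|^2/2}\mid u\big].$$

The function $\log\Lambda_u$ is convex and Lipschitz, with gradient $\mathbb E[\theta\mid u,X=x]$. Let $\bar P$ be the law of $X$, with density $\bar\Lambda=\mathbb E_u\Lambda_u$. Put

$$\Phi=\mathbb E\big|\mathbb E[\theta\mid X]\big|^2,\qquad\Delta=\mathrm{KL}(\bar P\|\gamma).$$

Couple $X$ optimally for $\mathcal W_2$ with $X'\sim\gamma(\cdot\mid\Omega)$, taking $X'$ independent of $(u,\theta)$ given $X$. Given $u$, the pair $(X,X')$ has density $\Lambda_u(X)/\bar\Lambda(X)$ with respect to its unconditional law. Hence

$$\frac{P_u(\Omega)}{\gamma(\Omega)}=\mathbb E\Big[\frac{\Lambda_u(X')\,\bar\Lambda(X)}{\Lambda_u(X)}\,\Big|\,u\Big].$$

Apply Jensen's inequality, use the convexity of $\log\Lambda_u$, and average over $u$:

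$$\mathbb E_u\log\frac{P_u(\Omega)}{\gamma(\Omega)}\ge\Delta+\mathbb E\langle\nabla\log\Lambda_u(X),X'-X\rangle=\Delta+\mathbb E\big\langle\mathbb E[\theta\mid X],X'-X\big\rangle.$$

The equality uses the conditional independence of $u$ and $X'$. By (F3) and the triangle inequality,

$$(\mathbb E|X'-X|^2)^{1/2}\le\sqrt{2\Delta}+\sqrt{2\log(1/\gamma(\Omega))}.$$

Cauchy–Schwarz and the inequality $\sqrt{2\Phi\Delta}-\Delta\le\Phi/2$ now give

$$\mathbb E_u\log\frac{\gamma(\Omega)}{P_u(\Omega)}\le\frac\Phi2+\sqrt{2\Phi\log\frac1{\gamma(\Omega)}}.$$

It remains to show $\Phi\le2\chi$. Let $\Delta(t)$ be the divergence from the law of $X_t=\sqrt t\,\theta+G$ to $\gamma$. It equals $\frac t2\mathbb E|\theta|^2$ minus the mutual information between $\theta$ and $X_t$. By (F4), $\Delta(\cdot)$ is convex and $\Delta'(1)=\Phi/2$. Thus $\Phi/2\le\Delta(2)-\Delta(1)\le\Delta(2)$.

By Jensen's inequality, $\Delta(2)$ is at most the logarithm of the second moment under $\gamma$ of the density of $X_2$. That second moment is $\mathbb Ee^{2\langle\theta,\theta'\rangle}$. ∎

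We now fix parameters. Put $L'=5Lw$, and let $g\ge2$ be the smallest integer with $g/\log(2g)>256L'^2$. Then $g/\log(2g)\le512L'^2$ and $g=O(L'^2\log L')$. For a large enough $C$, the hypothesis of the theorem gives $h\ge16g^4$. Set

$$\ell=\Big\lfloor\frac h{g^4}\Big\rfloor,\qquad B=\Big\lfloor\frac k{4\ell\log(2g)}\Big\rfloor,\qquad N=B\ell g,\qquad\alpha=\frac N{2n}.$$

Since $h\le k$, we have $B\ge1$. It follows that

$$B\le\frac{kg^4}{2h},\qquad(2g)^{B\ell}\le e^{k/4},\qquad32L'^2k<N\le128L'^2k.\tag{4}$$

The assumption on $n$ gives $\alpha\le1$.

**Step I: the hard distributions.** Let $a=1-g$ with probability $g^{-2}$, and $a=1$ otherwise. Then $\frac12\le\mathbb Ea\le1$ and $\mathbb Ea^2\le2$. For $u$ in the support of $\pi$, let $Q_u$ be the law of $au+G$. We consider samples

$$X=\xi\,JW/\sqrt\alpha,\qquad\xi\sim\mathrm{Bernoulli}(\alpha),$$

where $W$ is independent of $\xi$ and has law $\gamma$ or $Q_u$.

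In the first case $\mu=0$, and in the second $\sqrt\alpha/2\le\|\mu\|\le1$. In both cases the covariance lies between $JJ^\top$ and $3JJ^\top$. Assumption 3.2(1) gives $\sup_{\varphi\in\mathcal B^\circ}|J^\top\varphi|=1$. So $1\le\sigma\le\sqrt3$, and all these distributions are normalized.

Given the $\xi_i$, the Gaussian part of $\sum_iX_i$ has the law of $(\sum_i\xi_i/\alpha)^{1/2}JG$. The remaining part is a scalar multiple of $Ju$. Hence $\rho_n\le(w\sqrt k+\sqrt2)/\sqrt n$, and (4) gives

$$L\,r(P)\le L'\sqrt{k/n}<\sqrt\alpha/4.\tag{5}$$

**Step II: reduction to a test.** Given inputs $W_1,\dots,W_N$, draw $\xi_1,\dots,\xi_n$ conditioned on $\sum_i\xi_i\le N$. This event has probability at least $1/2$. Run the estimator with $JW_j/\sqrt\alpha$ at the $j$-th position where $\xi_i=1$, and with zero elsewhere. Let $E$ be the event $\|\hat\mu\|<\sqrt\alpha/4$. Conditioning at most doubles probabilities, so (5) gives

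$$\Pr\nolimits_{\gamma^{\otimes N}}(E)\ge1-2e^{-k}\ge\tfrac12,\qquad\Pr\nolimits_{Q_u^{\otimes N}}(E)\le2e^{-k}.$$

Split the inputs into $B$ consecutive segments, each made of $\ell$ groups of $g$ inputs. Define a law $P_u$ on one segment as follows. In each group, independently, one uniformly chosen input has coefficient $a_i=1-g$, and the others have $a_i=1$. The inputs are $a_iu+G_i$.

A given pattern within a group has probability $1/g$ under $P_u$. Under $Q_u$, it has probability $g^{-2}(1-g^{-2})^{g-1}\ge1/(2g^2)$. Therefore $P_u^{\otimes B}\le(2g)^{B\ell}Q_u^{\otimes N}$, and (4) gives

$$\Pr\nolimits_{P_u^{\otimes B}}(E)\le2e^{-3k/4}.$$

Let $\omega$ consist of the $\xi_i$ and the estimator's random string. Given $\omega$, cut the stream into $B$ consecutive, possibly empty pieces, so that piece $j$ depends only on segment $j$. The *transcript* lists the $BR$ memory states at the ends of these pieces, over all passes.

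Let $\mathsf T_0$ and $\mathsf T_u$ be the joint laws of $\omega$ and the transcript under $\gamma^{\otimes N}$ and $P_u^{\otimes B}$. Together, $\omega$ and the transcript determine $E$. Data processing gives, for every $u$,

$$\mathrm{KL}(\mathsf T_0\|\mathsf T_u)\ge\tfrac12\big(\tfrac{3k}4-\log2\big)-\log2\ge\frac k4,\tag{6}$$

where we used $k\ge16g^4$.

**Step III: small memory makes the divergence small.** On one segment the shift is $\theta=(a_iu)_i$, so $\langle\theta,\theta'\rangle=\langle a,a'\rangle\langle u,u'\rangle$. Each group contributes $g^2-g$ to $\langle a,a'\rangle$ with probability $1/g$, and $-g$ otherwise. These contributions are independent and centered, with range $g^2$. Hoeffding's lemma and Assumption 3.2(3) give

$$\chi\le\log\mathbb E\exp\big(\tfrac12\ell g^4\langle u,u'\rangle^2\big)\le h/D.\tag{7}$$

Fix $\omega$. A transcript specifies the states entering and leaving each piece in each pass. The inputs that produce it therefore form a product set $\Omega_1\times\dots\times\Omega_B$. Its probabilities under the two input laws are $\prod_j\gamma(\Omega_j)$ and $\prod_jP_u(\Omega_j)$.

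The law $\mathsf T_0$ does not depend on $u$, so we may average over $u\sim\pi$ for each transcript separately. Lemma A.2, Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E_u\mathrm{KL}(\mathsf T_0\|\mathsf T_u)=\mathbb E_{\mathsf T_0}\sum_{j=1}^B\mathbb E_u\log\frac{\gamma(\Omega_j)}{P_u(\Omega_j)}\le B\chi+2\sqrt{\chi B\;\mathbb E_{\mathsf T_0}\log\frac1{\prod_j\gamma(\Omega_j)}}.$$

The last expectation is the entropy of the transcript given $\omega$, which is at most $BRS$. Combining this with (4), (6) and (7),

$$\frac k4\le B\big(\chi+2\sqrt{\chi RS}\big)\le\frac{kg^4}{2D}+kg^4\sqrt{\frac{RS}{hD}}.$$

Since $D\ge h\ge16g^4$, the first term is at most $k/32$. Hence $RS\ge hD/(25g^8)$. Finally, $g^8=O((Lw)^{17})$. ∎

### A.3 Proof of Corollary 3.4

**Finite precision.** Let $P$ be normalized and put $T=6d^2n$. Replace each sample $X$ by $\tilde X$, obtained by rounding $X\mathbf 1\{|X|_\infty\le T\}$ coordinatewise to multiples of $1/T$.

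Every $\varphi\in\mathcal B^\circ$, including each coordinate functional, satisfies $\mathbb E\langle\varphi,X\rangle^2\le5$. Thus

$$\mathbb E\|\tilde X-X\|\le\frac{\mathbb E|X|_1^2+d}T\le\frac{5d^2+d}{T}\le\frac1n.$$

The mean moves by at most $1/n$, and $\rho_n$ grows by at most $2/n$. The new value of $\sigma$ is at most $\sqrt5+d/T\le3$. Since $r(P)\ge n^{-1/2}$, the error guarantee changes only by a constant factor. Both of our algorithms store only indices, sums of rounded samples and their images under $A$, up to a fixed scaling. So $O(\log(nd))$ bits per number suffice.

**Upper bounds.** Take $\tau$ as in Section 2.2. For $k\ge\tau$, Proposition 2.3 gives $\tilde O(d\tau)$ bits. For $k<\tau$, apply Theorem 3.1, with the identity sketch for a general norm and with Lemma 2.5 for the other rows. This gives every upper bound in Table 1.

**The term $d$.** The unit ball contains $2^d$ points at mutual distance at least $1/2$. For each such point $\mu$, let $X=\mu\pm x_0$ with a uniform sign, where $\|x_0\|=1$. This distribution is normalized, and $L\,r(P)\le2L\sqrt{k/n}<1/4$.

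For a fixed random string there are at most $2^S$ outputs, and each is accurate for at most one of these means. Averaging over the means gives $2^{S-d}\ge1-e^{-k}>1/2$. Hence $S\ge d-1$, for any number of passes.

**The remaining terms.** We give one construction for each family. In each case the first two parts of Assumption 3.2 hold with $w=4\sqrt{\log(2d)}$.

- *The $\ell_p$ norm.* Let $\bar k=d'=\min\{k,d\}$. Let $J$ be the coordinate inclusion multiplied by $\bar k^{1/2-1/p}$, and let $u$ be a uniform normalized sign vector. Hölder's inequality gives $|Jx|_p\le|x|$, with equality at $u$. Also $\mathbb E|JG|_p\le\sqrt{\bar k}$.

- *The top-$s$ norm.* Let $\bar k=\min\{k,s\}$, $t=\lfloor s/\bar k\rfloor$, $q=\lfloor d/s\rfloor$ and $d'=\bar kq$. The map $J$ repeats each coordinate $t$ times, divides by $\sqrt t$, and pads with zeros. It is a Euclidean isometry. Split $[d']$ into $\bar k$ parts of size $q$. In each part, independently, $u$ has one entry $\pm\bar k^{-1/2}$, with uniform position and sign. Then $Ju$ is $s$-sparse, so $\|Ju\|_{(s)}=1$. Moreover,
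$$\mathbb E\|JG\|_{(s)}\le\sqrt{s/t}\;\mathbb E|G|_\infty\le2\sqrt{\bar k\log(2d)},\qquad d'\ge\frac{\bar kd}{2s}.$$

- *The spectral norm.* Let $\bar k=\min\{k,d_1\}$, $k_2=\min\{k,d_2\}$ and $q=\lfloor d_2/k_2\rfloor$. Let $J$ be the inclusion of block-diagonal matrices with $q$ blocks of size $\bar k\times k_2$. These blocks fit, since either $q=1$ or $\bar k=k_2$. Here $d'=q\bar kk_2\ge\bar kd_2/2$. Let $u$ equal $xy^\top$ on one uniform block and zero elsewhere, where $x,y$ are independent uniform normalized sign vectors. Then $\|Ju\|=1$. The standard bound on the norm of a Gaussian matrix, together with Gaussian concentration, gives
$$\mathbb E\|JG\|\le\sqrt{\bar k}+\sqrt{k_2}+\sqrt{2\log q}.$$

In every case $\mathbb Euu^\top=I/d'$, so $\mathbb E\langle u,u'\rangle^2=1/d'$. Now condition on everything except the $\bar k$ signs that define $u$, or that define $x$ in the last case. The overlap $\langle u,u'\rangle$ is then a Rademacher sum of variance at most $1/\bar k$. With $h=\bar k/4$, (F5) gives

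$$\mathbb E\exp(h\langle u,u'\rangle^2)\le1+2h/d'.$$

So Assumption 3.2(3) holds with $D=d'/2$, and $h\le\min\{k,D\}$.

If $h\ge C(Lw)^9$, Theorem 3.3 yields $RS=\tilde\Omega(\bar kd')$. In the three cases this is $\tilde\Omega(\bar k^2)$, $\tilde\Omega(\bar k^2d/s)$ and $\tilde\Omega(\bar k^2d_2)$. Otherwise $\bar kd'=\tilde O(d)$, and the same conclusion follows from $S\ge d-1$.

Finally, the top-$s$ norm with $s=\min\{k,d\}$ gives the lower bound for the worst norm. ∎

### A.4 Proof of Corollary 3.5

When $k\ge s$, the top-$s$ construction has $t=1$. Its hard distributions have $s$-sparse means with $|\mu|\le1$ and covariance at most $3I$. The proof of Theorem 3.3 uses the estimator's guarantee only through the error bound $L'\sqrt{k/n}$ in (5), on these distributions. The assumed Euclidean guarantee implies that bound, because $\|\cdot\|_{(s)}\le|\cdot|$ and $s\log(ed/s)+k\le25w^2k$. Hence $S=\tilde\Omega(sd)$.

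For the upper bound, round the samples as in Appendix A.3. Apply Proposition 2.3 to the top-$s$ norm, with $k+\lceil\tau\rceil$ in place of $k$. Then output an $s$-sparse vector nearest to the result in that norm, which at most doubles the error. The final error vector is $2s$-sparse, so its Euclidean norm is at most $\sqrt2$ times its top-$s$ norm. ∎

## B Proof of results in Section 2

### B.1 Proof of Proposition 2.3

Use $M$ blocks of length $b=\lfloor n/M\rfloor$, where $M\in[32k,64k)$ is a power of two. Put $\varepsilon=4\sigma/\sqrt b$. For fixed $\varphi\in\mathcal T$, Chebyshev's inequality gives $|\langle\varphi,Z-\mu\rangle|>\varepsilon$ with probability at most $1/16$ for each block mean $Z$. Apply Hoeffding's inequality and a union bound. Except with probability $e^{\tau-2M(3/16)^2}\le e^{-k}$, every $\varphi\in\mathcal T$ has at most $M/4$ such blocks.

Store the block means in buffers of $v$ points, where $v$ is a power of two. Whenever two buffers have the same level, merge them and keep half of the points as a buffer of the next level. Choose that half so that every empirical distribution function of $\langle\varphi,\cdot\rangle$, $\varphi\in\mathcal T$, changes by at most $C\sqrt{(\tau+\log v)/v}$. Such a half exists: pair the points, keep a random member of each pair, and apply Hoeffding's inequality to the at most $(2v+1)e^\tau$ threshold sets.

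There are at most $\log_2M$ levels of merging. Some $v=O((\tau+\log M)\log^2M)$ therefore makes the total change less than $1/4$. If this $v$ is at least $M$, store all the blocks instead.

In the final buffer, fewer than half of the values of $\langle\varphi,\cdot\rangle$ lie on either side of the interval $\langle\varphi,\mu\rangle\pm\varepsilon$. So their median $m_\varphi$ lies in this interval. Output a minimizer of $\max_{\varphi\in\mathcal T}|\langle\varphi,x\rangle-m_\varphi|$. Its error is at most $4\varepsilon$. The algorithm stores $O(v\log M)$ vectors. ∎

### B.2 Proof of Lemma 2.5

For the first two norms, it suffices to obtain a constant-factor estimate with probability $0.8$. We then rescale it and take the median of $O(\log(1/\eta))$ independent copies.

**The $\ell_p$ norm.** Let $a$ have independent standard symmetric $p$-stable entries. Then $\langle a,x\rangle$ has the law of $|x|_pa_1$ (Indyk, 2006). Uniformly over $p\in[1,2]$, the density of $a_1$ is bounded and $\Pr(|a_1|>t)\le C/t$. So there is an absolute $C_0$ such that $|\langle a,x\rangle|$ is within a factor $C_0$ of $|x|_p$ with probability $0.9$.

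Truncating the entries at $Cd$ changes $a$ with probability at most $0.1$. Rounding them to multiples of $1/(2C_0d)$ changes the inner product by at most $|x|_p/(2C_0)$. Rescaling gives integer entries of size $O(d^2)$.

**The top-$s$ norm.** We use a truncated form of precision sampling (Andoni et al., 2011). Normalize $\|x\|_{(s)}=1$, so that $|x|^2\le d/s$. Let $\beta_i=\min\{1/U_i,s\}$, with the $U_i$ independent and uniform on $(0,1)$. Then $\Pr(\beta_ix_i^2>\lambda)$ equals $\min\{1,x_i^2/\lambda\}$ if $sx_i^2>\lambda$, and is zero otherwise.

Coordinates with $sx_i^2>20$ are among the $s$ largest, so $\Pr(\max_i\beta_ix_i^2>20)\le1/20$. Coordinates with $sx_i^2>1/5$ have total squared mass at least $4/5$, so $\Pr(\max_i\beta_ix_i^2\le1/5)\le e^{-4}$.

Put $y_i=\lceil\sqrt{\beta_i}\,\rceil x_i$. Outside these two events, $1/\sqrt5\le|y|_\infty\le2\sqrt{20}$. By Markov's inequality, $|y|^2\le80(1+\log s)d/s$ with probability at least $0.95$.

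CountSketch with $O(\varepsilon^{-2}\log d)$ counters estimates all coordinates of $y$ to within $\varepsilon|y|$ with probability $0.95$ (Charikar et al., 2002). Thus $O(\frac ds\log^2d)$ counters estimate $|y|_\infty$ to within $1/10$. The total failure probability is below $0.2$.

**The spectral norm.** A random sign matrix with $O(d_2+\log(1/\eta))$ rows preserves, after rescaling, all Euclidean lengths in a fixed subspace of dimension at most $d_2$ to within a factor $1\pm\frac12$, with probability $1-\eta$ (Clarkson and Woodruff, 2009). Multiply the input on the left by this matrix and apply the statement to its column space. The spectral norm of the product gives the required estimate. ∎
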